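# One Pair Is Enough: Identifying Invariant and Variant Latent Worlds under Interacting Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model should separate the state of a scene from the conditions under which the scene is viewed. A robot shown one scene from two viewpoints should, ideally, learn to disregard viewpoint in every scene. SplitJEPA obtains such invariance without reconstruction, but only for isotropic linear Gaussian dynamics. Nonlinear results on paired views need an entire population of pairs. We show that prediction can replace all but one of those pairs. The invariant and variant blocks may drive each other through arbitrary real-analytic dynamics, provided that they receive independent noise and that prediction distinguishes all states. On a compact latent manifold without boundary, we prove that a decoder-free predictive loss has only finitely many optimal encoders up to block-wise reparameterization, and that **almost every single invariant pair identifies both blocks**. The block dimensions need not be known. On any latent manifold, if the variant block influences its own future but not that of the invariant block, as many pairs as there are variant dimensions suffice. Gaussian worlds show that this number is optimal.

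## 1 Introduction

Video of a changing world is plentiful. Invariant pairs are not: each requires holding a scene fixed while the camera, the lighting or the execution is changed. A theory of invariant representations should therefore say how many pairs are needed, and whether agreement on them carries over to scenes that were never paired.

Nonlinear content–style theory identifies the shared block when an encoder agrees on a population of pairs covering the latent space (von Kügelgen et al., 2021; Lyu et al., 2022; Daunhawer et al., 2023). Those arguments do not extend to finitely many pairs, because a nonlinear encoder can be changed freely away from them. A few pairs do suffice when the unwanted variation is already linear in the features (Bai et al., 2025). This leaves the question of this paper: *can prediction make finitely many pairs sufficient in a nonlinear world?*

SplitJEPA (Hua et al., 2026) suggests that it can. Under isotropic Gaussian dynamics, a joint-embedding predictive architecture (JEPA) recovers the state up to a rotation (Klindt et al., 2026). Hua et al. show that pairs with spanning differences then fix the partition, so $d_L$ pairs are enough for a variant block of dimension $d_L$. Their argument depends on the rotation, and hence on a world whose blocks are Gaussian, equally fast and unable to act on each other.

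We remove these restrictions. Log-likelihood ratios embed the latent world in a Euclidean space. Every exact two-block predictor expresses the embedded manifold as a sum of two submanifolds, and its law as a convolution. In a compact world, curvature confines such sums to a finite-dimensional family, and the zeros of a Laplace transform prevent any motion within that family. Finitely many candidates remain, and one pair tests them all. Under the assumptions stated below, the pair counts are as follows.

| Latent world | Coupling between blocks | Generic pairs that suffice |
|---|---|---|
| Compact manifold | arbitrary | $1$ (Theorem 2) |
| Bounded variant domain, such as a box | $z_L$ does not drive $z_H$ | $1$ (Theorem 3b) |
| Any manifold | $z_L$ does not drive $z_H$ | $d_L$ (Theorem 3a) |
| Additive Gaussian noise | arbitrary | $d_L$, and no fewer (Proposition 2) |

## 2 Problem Background and Formulation

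The latent state is $z=(z_H,z_L)\in M=M_H\times M_L$. The factors are connected real-analytic manifolds without boundary, of dimensions $d_H,d_L\ge1$, and $d=d_H+d_L$. The learner sees $h=f(z)$ for an unknown smooth embedding $f$. A smooth encoder $\phi$ gives

$$r=(r_H,r_L)=g(z)\in\mathbb R^{n_H}\times\mathbb R^{n_L},\qquad g=\phi\circ f .$$

Smooth means $C^\infty$. The widths $n_H,n_L$ are arbitrary. We do not assume that $g$ is injective or analytic.

**Predictive structure.** A context $\theta=(z,a)$ consists of a state and an action. Actions lie in a connected analytic manifold $\mathcal A$, possibly a point. The law of $\theta$ has full support. The next state $z'$ has law $P_\theta$, with density

$$p(z'\mid\theta)=p_H(z_H'\mid z,a)\,p_L(z_L'\mid z,a) \tag{1}$$

relative to analytic volume elements. Both factors are positive and jointly analytic, and $I(\theta;z')<\infty$. Thus the blocks receive independent noise, but each may depend on the whole previous state. Coordinates within a block need not be independent.

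**Assumption 1 (Predictive Separation).** There are contexts $\theta_0,\dots,\theta_N$ for which

$$T(z')=\Big(\log\frac{p(z'\mid\theta_j)}{p(z'\mid\theta_0)}\Big)_{j=1}^N=T_H(z_H')+T_L(z_L')$$

is an injective immersion of $M$ into $\mathbb R^N$.

This assumption holds throughout. Some such condition is unavoidable, since states with identical likelihood ratios can be merged without losing predictive information.

The learner uses a two-block predictor $q=q_H\otimes q_L$, where

$$q_H(dr_H'\mid r,a)=e^{F_H(r,a,r_H')}m_H(dr_H'),\qquad q_L(dr_L'\mid r,a)=e^{F_L(r,a,r_L')}m_L(dr_L'). \tag{2}$$

It chooses the smooth functions $F_H,F_L$ and the measures $m_H,m_L$ so that these are probability laws for all $r\in g(M)$ and all $a$. Write $q_\theta=q(\cdot\mid g(z),a)$. We call $g$ *optimal* if, with some $q$, it globally minimizes the decoder-free loss of Section 3.4.

**Invariant correspondences.** An invariant pair is a point $\omega=(z_H,z_L^{(1)},z_L^{(2)})$ of $\Omega=M_H\times M_L\times M_L$. The learner receives observations of its two states $z^{(j)}=(z_H,z_L^{(j)})$. Given finitely many pairs, we call $g$ *consistent* if $g_H(z^{(1)})=g_H(z^{(2)})$ for each of them.

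**Identification target.** We say that the pairs *identify the split* if both of the following hold.

1. Every consistent optimal encoder has the form $g_H(z)=\gamma_H(z_H)$ at every $z\in M$.
2. If such an encoder has a full first block, then also $g_L(z)=\gamma_L(z_L)$, and $\gamma_H,\gamma_L$ are injective immersions.

The first block is *full* if $dg_H$ has rank $d_H$ almost everywhere, or if $g$ maximizes $I(\theta;r_H')$ among consistent optimal encoders. Either criterion prevents the encoder from storing invariant factors in $r_L$. The second uses no knowledge of the dimensions.

The factorization of the predictor is essential.

**Proposition 1 (Ambiguity under Finitely Many Pairs).** *For any finite list of pairs, some consistent embedding $g$ has a first block that depends on $z_L$.*

To see this, choose a small ball that avoids the paired states. Compose the true coordinates with a diffeomorphism that rotates the center of the ball and is the identity outside it. This encoder loses no information, so an unrestricted predictor fits it exactly.

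Even a two-block predictor can leave a nonlinear ambiguity.

**Example 1.** Given $\theta$, let $z_H'$ and $z_L'$ be independent unit-scale gamma variables whose shapes vary with $\theta$. Then $\log(z_H'+z_L')$ and $\log(z_H'/z_L')$ are also independent in every context (Lukacs, 1955). These coordinates form a second optimal encoder, and both of its blocks mix $z_H$ with $z_L$.

## 3 Identifying Invariant and Variant Latent Worlds from One Pair

We first bound the ambiguity left by prediction (Section 3.1) and then remove it with pairs (Section 3.2). Section 3.3 treats imperfect models, and Section 3.4 gives the loss.

### 3.1 Predictive Identification up to Finite Ambiguity

**Theorem 1 (Finite Predictive Ambiguity).** *If $M$ is compact, there are only finitely many optimal encoders, of all widths together, up to diffeomorphisms between the ranges of the individual blocks.*

**Intuition.** An optimal encoder writes $T(M)$ as a sum $A+B$ of two submanifolds. Along a translate of $A$, every tangent space of $T(M)$ contains one fixed tangent space of $B$. Because $T(M)$ is curved, this property determines $A$ from finitely many parameters.

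The encoder also factors the Laplace transform of $T$. Along a continuous family of encoders, each zero of the transform must stay with the same factor. A bounded random variable is determined, up to a shift, by the zeros of its Laplace transform, so the family is constant. Gaussian transforms have no zeros, which is why Gaussian worlds can retain a continuum of rotations. The proof is in Appendix B.2.

### 3.2 Identifying the Partition from Few Pairs

**Theorem 2 (Block Identifiability from One Pair).** *If $M$ is compact, there is a proper closed analytic subset $\mathcal N\subset\Omega$ such that any single pair outside $\mathcal N$ identifies the split.*

**Interpretation.** The set $\mathcal N$ has measure zero and depends only on the world. A pair drawn from any density therefore works almost surely, against all smooth encoders at once. The density may be concentrated near one scene and two viewing conditions. The conclusion still holds for every scene and every viewing condition, however large $d_L$ is.

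**Example 2.** Let $z_H,z_L\in S^2$ be an object axis and a viewing direction, with

$$p(z'\mid\theta)\propto\exp\big(\mu_H(\theta)\cdot z_H'+\mu_L(\theta)\cdot z_L'\big).$$

Here $(\mu_H,\mu_L)$ is any analytic map whose range lies in no affine hyperplane. The camera may track the object, and the object may react to the camera. Theorem 2 applies. The log-likelihood ratios span only six dimensions modulo constants, so variability conditions that require $2d=8$ dimensions fail.

Compactness can be dropped when variant changes do not affect what happens to the scene.

**Assumption 2 (Autonomous Invariant Block).** The density $p_H$ does not depend on $z_L$, and the functions

$$\Lambda_{\omega,a}(z_L')=\log\frac{p(z'\mid z^{(1)},a)}{p(z'\mid z^{(2)},a)}=\log\frac{p_L(z_L'\mid z^{(1)},a)}{p_L(z_L'\mid z^{(2)},a)},\qquad \omega\in\Omega,\ a\in\mathcal A, \tag{3}$$

separate the points of $M_L$. Correspondingly, the learner uses predictors in which $F_H$ does not depend on $r_L$.

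The invariant block may still drive the variant block.

**Theorem 3 (Block Identifiability beyond Compact Worlds).** *Let Assumption 2 hold.*

*(a) Almost every list of $d_L$ pairs identifies the split.*

*(b) Suppose that $M_L$ is a relatively compact open subset of an analytic manifold $\widehat M_L$, and that $p_L$ extends to a positive analytic function of $(\theta,z_L')$ with $z_L'\in\widehat M_L$. Then almost every single pair identifies the split.*

**Why one pair has a global effect.** The invariant factor cancels in (3). Comparing the futures of two paired states therefore gives a purely variant feature on the whole latent space. A consistent optimal encoder must store this feature in $r_L$. For the dynamics $z'=\rho z+\sqrt{1-\rho^2}\,\epsilon$, the feature is a multiple of $\Delta z_L\cdot z_L'$ plus a constant, where $\Delta z_L=z_L^{(1)}-z_L^{(2)}$. In that world, the rank condition in our proof of (a) is the sufficient-variation condition of Hua et al. (2026).

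**Proposition 2 (Gaussian Noise Needs $d_L$ Pairs).** *Let $M_H=\mathbb R^{d_H}$, $M_L=\mathbb R^{d_L}$ and $z'=\mu(z,a)+\tau\epsilon$, with $\tau>0$ and $\epsilon\sim\mathcal N(0,I_d)$. Suppose that the range of $\mu$ lies in no affine hyperplane. Then a list of pairs identifies the split if and only if its differences $\Delta z_L$ span $\mathbb R^{d_L}$. For $\mu=\rho z$, this also holds with the predictors of Assumption 2.*

Thus Theorem 3(a) is sharp, and the Gaussian world is a worst case for it. By Theorem 3(b), truncating that world's variant transitions to a box reduces the count from $d_L$ to one.

### 3.3 Robustness with Imperfect Prediction

Once the split is identified, every downstream function of $r_H$ is exactly insensitive to variant changes. Under Assumption 2, a quantitative statement holds for models that are neither optimal nor consistent.

Let $\Pi(dz'\mid r')$ be the conditional law of $z'$ given $r'$ in the data. It is used only in the analysis. Regard $P_\theta$ as a law of $(z',r')$, and put

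$$Q_\theta(dz',dr')=q_\theta(dr')\,\Pi(dz'\mid r'),\qquad \delta(\theta)=\mathrm{TV}(P_\theta,Q_\theta).$$

Measure the failure of invariance by

$$\eta(\omega,a)=\mathrm{TV}\big(q_H(\cdot\mid g_H(z^{(1)}),a),\ q_H(\cdot\mid g_H(z^{(2)}),a)\big).$$

For pairs and actions $(\omega_i,a_i)_{i\le k}$, put $u_i=(1+e^{-\Lambda_{\omega_i,a_i}})^{-1}$ and $u=(u_1,\dots,u_k)$.

**Theorem 4 (Stable Transfer of Invariance).** *Let Assumption 2 hold. Suppose that $P_\theta\le\kappa P_\vartheta$ for all contexts $\theta,\vartheta$, and that every $e^{\Lambda_{\omega,a}}$ is a $K$-Lipschitz function of $u$ in the $\ell^1$ norm. Then every model $(g,q)$ satisfies, for every pair $\omega$ and action $a$,*

$$\eta(\omega,a)\le\delta(z^{(1)},a)+\kappa\,\delta(z^{(2)},a)+\kappa K\sum_{i=1}^k\Big[\delta(z_i^{(1)},a_i)+\delta(z_i^{(2)},a_i)+\eta(\omega_i,a_i)\Big].$$

*If $M$ and $\mathcal A$ are compact and the functions (3) also separate tangent vectors, then finite $\kappa$ and $K$ exist for almost every choice of $2d_L+1$ pairs and actions.*

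The prediction errors at the paired states must appear in such a bound. A flexible encoder could otherwise fit the pairs by a local change that costs almost nothing in average loss.

### 3.4 Estimation

The loss is the prediction cross-entropy minus the entropy of the representation:

$$\mathcal L_{\rm pred}(g,q)=-\mathbb E\log q(r'\mid r,a)-\mathrm{Ent}(r').$$

It involves only representations and actions. Its negative is the information bound of Barber & Agakov (2003), and Liu et al. (2026) use losses of this form for JEPAs. When the two terms are not separately defined, we use the general form

$$\mathcal L_{\rm pred}(g,q)=\mathbb E_\theta\,\mathrm{KL}(g_\#P_\theta\,\|\,q_\theta)-I(\theta;r').$$

For standard Gaussian $r,r'$ and $q=\mathcal N(\rho r,(1-\rho^2)I)$ with $0<\rho<1$, this is an increasing affine function of the alignment loss of SplitJEPA. The chain rule gives

$$\mathcal L_{\rm pred}+I(\theta;z')=\mathbb E_\theta\,\mathrm{KL}(g_\#P_\theta\|q_\theta)+I(\theta;z'\mid r')=\mathbb E_\theta\,\mathrm{KL}(P_\theta\|Q_\theta). \tag{4}$$

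Closed embeddings of the two true blocks, with the true transition, make (4) vanish. So the true split is optimal and consistent, and (4) is the excess loss. By Pinsker's inequality, $\mathbb E\,\delta(\theta)^2$ is at most half the excess loss. No whitening or target distribution is needed.

## 4 Conclusion

In a compact analytic world with independent block noise and predictive separation, prediction leaves finitely many ways to organize the state. One invariant pair then determines the right one, even when the blocks drive each other nonlinearly. With an autonomous invariant block, $d_L$ pairs suffice on every manifold, and Gaussian worlds need that many.

These results concern population prediction and global optima. We do not bound the number of unpaired transitions or the cost of optimization, and we report no experiments. Model (1) contains the Gaussian world of Hua et al. with fixed correlation, but not a hidden context that modulates the noise of both blocks. The pair count for two-way coupling on noncompact manifolds with non-Gaussian noise remains open.

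## A Related Work

**Reconstruction-Free Predictive Learning** has linear recovery guarantees in Gaussian worlds (Klindt et al., 2026) and on certain manifolds with a matching target distribution (Nicollier et al., 2026). Nonlinear transitions are usually handled by assuming conditionally independent scalar coordinates and a rank-$2d$ condition on derivatives of the log-density (Hyvärinen et al., 2019; Yao et al., 2022). Liu et al. (2026) bring that approach to JEPAs. Our use of log-likelihood ratios comes from this literature and from Khemakhem et al. (2020). The description of optima that begins Lemma 1 parallels Liu et al. To our knowledge, finiteness of the solution set from predictive separation alone is new.

**Content–Style Disentanglement** identifies shared factors from populations of pairs (von Kügelgen et al., 2021; Daunhawer et al., 2023), and private factors under further independence assumptions (Lyu et al., 2022). Unpaired methods use domain variation and constraints on the generator (Timilsina et al., 2026). The closest finite-pair results are linear, either in the latent state (Hua et al., 2026) or in fixed features (Bai et al., 2025). Proposition 2 is a short extension of that linear theory, included to show sharpness.

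**Factorizations of Manifolds and Measures** supply the tools. Surfaces with several translation structures go back to Lie (see Pereira & Pirio, 2011), and Gyotoku (2026) relates planar webs to independence-preserving maps. Studying convolution factors through zeros of entire transforms is classical (Linnik & Ostrovskii, 1977). The count $2d_L+1$ in Theorem 4 follows the dimension argument of Sontag (2002).

## B Proof

Unless stated otherwise, probabilities refer to $z'\sim P_0:=P_{\theta_0}$. "A function of" means a Borel function, almost surely. Injective Borel maps between standard Borel spaces have Borel inverses, so $z'$ is a function of $T(z')$. Also, $T_H$ is injective because $T$ is.

### B.1 Properties of Optimal Encoders

**Lemma 1.** *Let $(g,q)$ be optimal. For every $\theta$ we have $g_\#P_\theta=q_\theta$, and for every $z'$,*

$$\log\frac{p(z'\mid\theta)}{p(z'\mid\theta_0)}=\alpha_\theta(g_H(z'))+\beta_\theta(g_L(z')). \tag{5}$$

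*Here $\alpha_\theta$ and $\beta_\theta$ are the differences of $F_H$ and of $F_L$ between the contexts $\theta$ and $\theta_0$. In particular, $T=\alpha\circ g_H+\beta\circ g_L$ with $\alpha,\beta$ smooth, and $g$ is an injective immersion.*

*Proof.* Both terms in the middle of (4) vanish. So for almost every $\theta$ we have $g_\#P_\theta=q_\theta$ and $P_\theta=\int\Pi(\cdot\mid r')\,q_\theta(dr')$. These contexts are dense. By Scheffé's lemma, $P_\theta$ and $q_\theta$ are continuous in total variation, so the identities hold for all $\theta$.

The laws $g_\#P_\theta$ are equivalent to the data law of $r'$, so $\Pi(\cdot\mid r')$ is almost surely concentrated on $g^{-1}(r')$ under each of them. Hence $dP_\theta/dP_0=(dq_\theta/dq_{\theta_0})\circ g$. This is (5) almost everywhere, and continuity gives it everywhere. Finally, the injective immersion $T$ factors smoothly through $g$. ∎

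**Lemma 2.** *Let $(U_1,U_2)$ and $(\tilde U_1,\tilde U_2)$ be the blocks of two optimal encoders at $z'$, each listed in either order. Write the decompositions of Lemma 1 as $T=\alpha(U_1)+\beta(U_2)=\tilde\alpha(\tilde U_1)+\tilde\beta(\tilde U_2)$.*

*(a) $U_1$ is a function of $\alpha(U_1)$.*

*(b) If $\tilde U_2$ is a function of $U_2$, then $U_1$ is a function of $\tilde U_1$.*

*Proof.* We use one fact twice.

$(*)$ If $V$ is a function of $(W,S)$, and $(V,W)$ is independent of $S$, then $V$ is a function of $W$.

Indeed, the conditional law of $V$ given $(W,S)$ is a point mass, and it equals the conditional law given $W$.

(a) Put $X=\alpha(U_1)$. Since $T=X+\beta(U_2)$ determines $z'$, the variable $U_1$ is a function of $(X,U_2)$. Also $(U_1,X)$ is independent of $U_2$. Apply $(*)$.

(b) Put $Y=\beta(U_2)-\tilde\beta(\tilde U_2)$ and $W=X+Y=\tilde\alpha(\tilde U_1)$. Then $X$ is independent of $(Y,\tilde U_2)$, and $W$ is independent of $\tilde U_2$.

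Each coordinate of $X$ and of $W$ is a log-likelihood ratio, so its exponential has mean one. By Hölder's inequality, both Laplace transforms are finite on the simplex $\{\xi:\xi_j\ge0,\ \sum_j\xi_j\le1\}$. For rational $\xi$ in this simplex, almost surely,

$$\mathbb E e^{\xi\cdot W}=\mathbb E[e^{\xi\cdot W}\mid\tilde U_2]=\mathbb E e^{\xi\cdot X}\;\mathbb E[e^{\xi\cdot Y}\mid\tilde U_2].$$

A finite Laplace transform on a dense subset of an open set determines the law. Hence $Y$ is independent of $\tilde U_2$, and therefore so is $(X,W)$.

Since $T=W+\tilde\beta(\tilde U_2)$, the variable $X$ is a function of $(W,\tilde U_2)$. By $(*)$ it is a function of $W$, and thus of $\tilde U_1$. Now apply (a). ∎

We say that $V$ is *countably determined* by $S$ if $V\in\{y_1(S),y_2(S),\dots\}$ almost surely for some Borel maps $y_j$. If a smooth map $\gamma$ has injective differential almost everywhere, then any variable $V$ with a density is countably determined by $\gamma(V)$. To see this, cover the regular points by countably many compact sets on which $\gamma$ is injective.

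**Lemma 3.** *Let $Y:M\to\mathbb R^n$ be smooth. If $Y(z')$ is independent of $S$ and countably determined by $S$, then $Y$ is constant.*

*Proof.* By Fubini's theorem, $Y(z')$ has a discrete law. The differential of a smooth map vanishes almost everywhere on each level set. Hence $dY=0$ almost everywhere, and $M$ is connected. ∎

**Lemma 4.** *Condition 1 of the identification target implies condition 2.*

*Proof.* Let $g$ be consistent and optimal, with a full first block and $g_H=\gamma_H(z_H)$. We first show that $z_H'$ is a function of $r_H'$.

Suppose that $dg_H$ has rank $d_H$ almost everywhere. Lemma 2(b), applied to the true encoder and $g$, shows that $z_L'$ is a function of $r_L'$. So

$$Y=T_H(z_H')-\alpha(r_H')=\beta(r_L')-T_L(z_L')$$

is independent of $r_H'$. By the rank condition it is also countably determined by $r_H'$. Lemma 3 makes $Y$ constant, and the claim follows because $T_H$ is injective.

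Suppose instead that $g$ maximizes $I(\theta;r_H')$. The true encoder is a competitor, so $I(\theta;z_H'\mid r_H')=0$. As in Lemma 1, every likelihood ratio of $z_H'$ is then a function of $r_H'$. Hence so is $T_H(z_H')$, which again proves the claim.

Lemma 2(b) now shows that $r_L'$ is a function of $z_L'$. By continuity, $g_L(z)=\gamma_L(z_L)$ everywhere. Since $g=\gamma_H\times\gamma_L$ is an injective immersion, so are both factors. ∎

### B.2 Proof of Theorem 1

We use the following published facts.

- **(F1)** The image of a smooth idempotent map of a connected manifold is a closed submanifold (Bröcker & Jänich, 1982, Theorem 5.13).
- **(F2)** Near every point of the ambient manifold, a semianalytic set of dimension at most $\ell$ is contained in an analytic set of dimension at most $\ell$ (Bierstone & Milman, 1988, Theorem 2.13).
- **(F3)** An $\ell$-dimensional $C^\infty$ submanifold contained in a real analytic set of dimension $\ell$ is analytic (Malgrange, 1966, Chapter VI, Proposition 3.11).
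- **(F4)** The structure $\mathbb R_{\rm an}$ is o-minimal (see van den Dries & Miller, 1996). Compact analytic submanifolds of $\mathbb R^N$, and analytic functions on them, are definable in it. We use cell decomposition, definable choice of representatives, and the fiber dimension formula. A definable map is continuous outside a subset of its domain of smaller dimension.

**Step 1. An optimal encoder splits an embedded manifold.**

Fix $o\in M$ and put $\bar T=T-T(o)$. Then $Z=\bar T(M)$ is a compact connected analytic submanifold of $\mathbb R^N$ containing $0$. The measure $\nu=\bar T_\#P_0$ has a positive analytic density $\varrho$ on $Z$.

Call $(A,B)$ a *splitting* if $A$ and $B$ are compact smooth submanifolds containing $0$, addition $A\times B\to Z$ is a diffeomorphism, and $\nu$ pulls back to a product measure. Write $\sigma:Z\to A$ for the first summand.

Let $g$ be optimal. By Lemma 1 it is an embedding. Its image is the support of the product measure $q_{\theta_0}$, so $g(M)=g_H(M)\times g_L(M)$. The maps

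$$\pi_H(z)=g^{-1}(g_H(z),g_L(o)),\qquad \pi_L(z)=g^{-1}(g_H(o),g_L(z))$$

are therefore smooth and idempotent. By (F1), their images are compact submanifolds. The map $(\pi_H,\pi_L)$ is a diffeomorphism onto their product, with inverse $(y,y')\mapsto g^{-1}(g_H(y),g_L(y'))$.

Equation (5) gives $\bar T=\bar T\circ\pi_H+\bar T\circ\pi_L$, and the two summands are independent. Thus $A=\bar T(\pi_HM)$ and $B=\bar T(\pi_LM)$ form a splitting. The blocks $g_H$ and $g_L$ are diffeomorphic images of the two summands. It suffices to show that there are finitely many splittings, and we may assume $0<\dim A<d$.

**Step 2. Curvature ties each summand to one linear subspace.**

Let $\mathrm{II}_x$ be the second fundamental form of $Z$. Call $x$ *nondegenerate* if $\mathrm{II}_x(w,\cdot)=0$ implies $w=0$. At a point $x$ farthest from the origin,

$$|w|^2+x\cdot\mathrm{II}_x(w,w)\le0\quad\text{for all }w\in T_xZ,$$

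so this point is nondegenerate. The degenerate points therefore form a proper analytic subset of $Z$, which has measure zero.

Let $(A,B)$ be a splitting and put $\ell=\dim A$. By Fubini's theorem, there is $b\in B$ such that nondegenerate points are dense in $A+b$. Put $V=T_bB$, choose a basis $(v_j)$ of $V$, and define

$$X_V=\{x\in Z:V\subset T_xZ\}=\Xi^{-1}(0),\qquad \Xi(x)=(\mathrm{pr}_x^\perp v_j)_j .$$

Here $\mathrm{pr}_x^\perp$ is the projection onto the normal space, so $\Xi$ is analytic. For $y\in A$ we have $T_{y+b}Z=T_yA\oplus V$. Hence $A+b\subset X_V$.

At points of $X_V$, the derivative is $d\Xi_x(w)=-(\mathrm{II}_x(w,v_j))_j$. Since $\Xi$ vanishes on $A+b$, we get $\mathrm{II}_x(T_yA,V)=0$ at $x=y+b$. Any $w\in V\cap\ker d\Xi_x$ thus satisfies $\mathrm{II}_x(w,\cdot)=0$. If $x$ is nondegenerate, it follows that

$$\ker d\Xi_x=T_yA,\qquad \operatorname{rank}d\Xi_x=d-\ell .$$

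Near such a point, $X_V$ lies in an $\ell$-dimensional manifold and contains $A+b$. So $X_V$ coincides with $A+b$ near each point of a dense subset of $A+b$.

**Step 3. Every splitting is analytic.**

The set $\{x\in X_V:\operatorname{rank}d\Xi_x\ge d-\ell\}$ is semianalytic of dimension at most $\ell$, and its closure contains $A+b$. By (F2) and (F3), $A$ is analytic. By symmetry so is $B$. Addition is then an analytic diffeomorphism, so $\sigma$ is analytic.

**Step 4. All splittings lie in one definable family.**

Let $R_V$ be the set of points near which $X_V$ is an $\ell$-dimensional $C^1$ submanifold. These sets form a definable family as $V$ ranges over the Grassmannian.

The set $(A+b)\cap R_V$ is closed in $R_V$ because $A$ is compact. It is open in $R_V$ because the two manifolds have the same dimension. So it is a union of connected components of $R_V$. By Step 2, its closure is $A+b$.

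Take a cell decomposition of $\{(V,x):x\in R_V\}$. Fibers of cells are connected, so any union of components of $R_V$ is the fiber over $V$ of a union of cells. There are finitely many unions of cells. Taking closures and translates of their fibers, for all $\ell$, gives one definable family $(Y_t)$ that contains every $A$ and every $B$.

Consider the parameters $(t,t')$ for which $(Y_t,Y_{t'})$ is a splitting of class $C^1$. This is a first-order condition. In particular, let $J$ be the Jacobian of addition and $w(y,y')=\varrho(y+y')J(y,y')$. The product condition reads

$$w(y,y')\,w(0,0)=w(y,0)\,w(0,y').$$

These parameters therefore form a definable set. Choose a definable subset with one representative for each $C^1$ splitting that occurs.

Suppose that this subset is infinite. Then it contains an injective definable path. We obtain pairwise distinct $C^1$ splittings $(A_s,B_s)$, $0<s<1$, whose projections $\sigma_s(x)$ are definable in $(s,x)$. The projections are uniformly bounded because $A_s\subset Z$.

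The discontinuities of $(s,x)\mapsto\sigma_s(x)$ lie in a definable set of dimension at most $d$. All but finitely many of its fibers over $s$ have dimension less than $d$, and so are $\nu$-null. Restrict $s$ to an interval avoiding the exceptions. By dominated convergence, $s\mapsto\sigma_s$ is continuous in $L^1(\nu)$.

**Step 5. Zeros of the Laplace transform make the path constant.**

Let $X\sim\nu$ and fix $\xi\in\mathbb R^N$. For $\zeta\in\mathbb C$, independence gives

$$\chi(\zeta):=\mathbb E e^{\zeta\,\xi\cdot X}=\chi_s(\zeta)\;\mathbb E e^{\zeta\,\xi\cdot(X-\sigma_s(X))},\qquad \chi_s(\zeta)=\mathbb E e^{\zeta\,\xi\cdot\sigma_s(X)} .$$

All three functions are entire of exponential type and equal $1$ at $0$. The function $\chi_s$ depends continuously on $s$, locally uniformly in $\zeta$.

Every zero of $\chi_s$ is a zero of $\chi$. Around a zero of $\chi$, take a small closed disc containing no other zero of $\chi$. By the argument principle, the order of $\chi_s$ at its center is continuous in $s$, hence constant. So all the $\chi_s$ have the same zeros with the same multiplicities.

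Fix $s_0$ and put $y=\mathbb E\sigma_s(X)-\mathbb E\sigma_{s_0}(X)$. Hadamard's factorization theorem gives $\chi_s(\zeta)=e^{c\zeta}\chi_{s_0}(\zeta)$, and differentiating at $0$ gives $c=\xi\cdot y$. Since $\xi$ is arbitrary, $\sigma_s(X)$ has the law of $\sigma_{s_0}(X)+y$. The same argument shifts the second summand by $-y$. Taking supports,

$$A_s=A_{s_0}+y,\qquad B_s=B_{s_0}-y .$$

Both sets contain $0$, so $-y\in A_{s_0}$ and $y\in B_{s_0}$. Addition is injective on $A_{s_0}\times B_{s_0}$, which forces $y=0$.

**Conclusion.** The path is constant, contrary to its construction. There are therefore finitely many splittings. ∎

### B.3 Proof of Theorem 2

For each splitting, define

$$D_\sigma(\omega)=\sigma(\bar T(z^{(1)}))-\sigma(\bar T(z^{(2)})).$$

By Step 3, this is analytic on the connected manifold $\Omega$. Let $\mathcal N$ be the union of the zero sets of those $D_\sigma$ that are not identically zero. There are finitely many splittings, so $\mathcal N$ is a proper closed analytic subset.

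By Step 1, an optimal encoder agrees on a pair exactly when its $D_\sigma$ vanishes there. If it agrees on some $\omega\notin\mathcal N$, then $D_\sigma\equiv0$, so it agrees on every invariant pair. This is condition 1, and Lemma 4 gives condition 2. ∎

### B.4 Proof of Theorem 3

The true predictor has the restricted form of Assumption 2. So minimizers over the restricted class still make (4) vanish, and Lemmas 1–4 apply.

**Step 1. Reduction to the features $\Lambda_{\omega,a}$.**

Let $g$ be optimal. Subtracting two instances of (5) gives

$$\Lambda_{\omega,a}(z_L')=\alpha_{\omega,a}(r_H')+\beta_{\omega,a}(r_L'),\qquad \alpha_{\omega,a}=F_H(g_H(z^{(1)}),a,\cdot)-F_H(g_H(z^{(2)}),a,\cdot). \tag{6}$$

If $g$ agrees on $\omega$, then $\alpha_{\omega,a}=0$ for every $a$.

Suppose that $\alpha_{\omega,a}(r_H')$ is constant for *all* $(\omega,a)$. Then each $\Lambda_{\omega,a}(z_L')$ is a function of $r_L'$. The functions indexed by a countable dense set of $(\omega,a)$ still separate points, so $z_L'$ is a function of $r_L'$. By Lemma 2(b), $r_H'$ is a function of $z_H'$. Continuity gives condition 1, and Lemma 4 gives condition 2. It remains to prove the constancy.

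**Step 2. Proof of (a).**

The differentials $d\Lambda_{\omega,a}$ span the cotangent space at some point of $M_L$. Otherwise, near a point where their rank is maximal, all these functions would be constant along a curve, contrary to Assumption 2.

At that point, $\det(d\Lambda_{\omega_i,a_i})_{i\le d_L}$ is a nonzero analytic function of the pairs and actions. Fix actions for which it is not identically zero in the pairs. For almost every list of pairs, the analytic map

$$\Lambda=(\Lambda_{\omega_i,a_i})_{i\le d_L}:M_L\to\mathbb R^{d_L}$$

has rank $d_L$ at one point, and hence almost everywhere.

Let $g$ be consistent with such a list. By (6), $\Lambda(z_L')$ is a function of $r_L'$, so $z_L'$ is countably determined by $r_L'$. For any $(\omega,a)$, equation (6) then shows that $\alpha_{\omega,a}(r_H')$ is countably determined by $r_L'$. It is also independent of $r_L'$. Lemma 3 makes it constant.

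**Step 3. Proof of (b).**

The closure of $M_L$ is compact. Hence each $\Lambda_{\omega,a}$ is bounded and depends continuously on $(\omega,a)$ in the supremum norm. For bounded $\psi$, the map $(\omega,a)\mapsto\mathbb E[\psi\Lambda_{\omega,a}]$ is analytic.

Let $\mathcal F$ be the complex span of the $\Lambda_{\omega,a}$. For optimal $g$ and $v\in\mathcal F$, put $v_g=\mathbb E[v\mid r_H']-\mathbb Ev$. Independent summands of a bounded variable are bounded, so (6) shows that $v_g$ and $v-v_g$ are bounded and independent. Therefore

$$\Phi(v):=\mathbb Ee^{v}=\Phi_g(v)\,\mathbb Ee^{v-v_g},\qquad \Phi_g(v)=\mathbb Ee^{v_g}.$$

Call $g$ *bad* if $(\Lambda_{\omega,a})_g\ne0$ for some $(\omega,a)$. By Step 1, it suffices to show that the pairs on which some bad encoder agrees lie in a null set.

Let $g$ be bad. By continuity, we can choose a witness $\Lambda^*=\Lambda_{\omega,a}$ with $(\omega,a)$ in a fixed countable dense set. The variable $\Lambda^*_g$ is real, bounded and nonconstant. By Hadamard's theorem, $\zeta\mapsto\Phi_g(\zeta\Lambda^*)$ has a zero $\zeta_0$. This is also a zero of $\zeta\mapsto\Phi(\zeta\Lambda^*)$. So $v_0=\zeta_0\Lambda^*$ belongs to a countable set that does not depend on $g$.

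Expand $\Phi(v_0+v)$ and $\Phi_g(v_0+v)$ into homogeneous polynomials in $v$. Let $\Gamma$ and $\Gamma_g$ be their lowest nonzero terms. Then $\Gamma_g$ divides $\Gamma$, and $\deg\Gamma_g\ge1$.

Up to scalars, $\Gamma$ has at most $2^{\deg\Gamma}$ divisors. Indeed, finitely many non-proportional divisors remain non-proportional on some finite-dimensional subspace on which $\Gamma\neq0$, and unique factorization applies there. So the polynomials $\Gamma_g$, over all bad $g$, form a countable set up to scalars.

For each polynomial in this set, fix $v$ with $\Gamma_g(v)\ne0$. The functional $d\Gamma_g(v)$ is nonzero by Euler's identity. It has the form $\mathbb E[\psi\,\cdot\,]$, where $\psi$ is a multiple of the centered version of the bounded variable $e^{(v_0)_g}v_g^{\deg\Gamma_g-1}$. Thus

$$(\omega,a)\longmapsto d\Gamma_g(v)[\Lambda_{\omega,a}] \tag{7}$$

is analytic and not identically zero. The pairs at which (7) vanishes for all $a$ form a null set. Let $\mathcal N$ be the countable union of these sets.

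If a bad $g$ agrees on $\omega$, then $(\Lambda_{\omega,a})_g=0$ for every $a$. So $\Gamma_g$ is constant along each direction $\Lambda_{\omega,a}$, the function (7) vanishes for all $a$, and $\omega\in\mathcal N$. ∎

### B.5 Proof of Proposition 2

Suppose that the differences span. Choose $d$ contexts besides $\theta_0$ so that $T$ is an invertible affine map. Let $g$ be consistent and optimal. By Cramér's decomposition theorem, the independent summands $\alpha(r_H')$ and $\beta(r_L')$ of the Gaussian vector $T$ are Gaussian.

Hence $\alpha(r_H')$ is jointly Gaussian with $z'$. It is also a function of $z'$, so it is affine in $z'$, and by continuity this holds everywhere. Its linear part annihilates each $(0,\Delta z_L)$, so it depends only on $z_H'$. Lemma 2(a) and continuity give condition 1, and Lemma 4 gives condition 2.

Suppose instead that a unit vector $v$ is orthogonal to all the differences. Let $O$ be the orthogonal map that exchanges $(e_1,0)$ with $(0,v)$ and fixes their orthogonal complement. The encoder $g(z)=Oz$ is consistent. It is optimal with the predictor $\mathcal N(O\mu(O^\top r,a),\tau^2I)$, and its first block depends on $z_L$. For $\mu=\rho z$, this predictor is $\mathcal N(\rho r,\tau^2I)$, which has the form required by Assumption 2. ∎

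### B.6 Proof of Theorem 4

**Step 1. The variant representation approximates each $u_i$.**

Fix $i$, and let $e_i$ be the $i$-th bracket in the bound. Let $P^j$ and $Q^j$ be the laws at the context $(z_i^{(j)},a_i)$, and let $q_H^j\otimes q_L^j$ be the prediction there. Obtain $\tilde Q^2$ from $Q^2$ by replacing $q_H^2$ with $q_H^1$. Then $\mathrm{TV}(Q^2,\tilde Q^2)\le\eta(\omega_i,a_i)$.

Put $\hat u_i=dq_L^1/d(q_L^1+q_L^2)$, a function of $r_L'$ with values in $[0,1]$. We have $(1-\hat u_i)Q^1=\hat u_i\tilde Q^2$ and $u_i(P^1+P^2)=P^1$. So, as signed measures,

$$(u_i-\hat u_i)(P^1+P^2)=(1-\hat u_i)(P^1-Q^1)-\hat u_i(P^2-\tilde Q^2).$$

It follows that $\int|u_i-\hat u_i|\,d(P^1+P^2)\le2e_i$. Every $P_\vartheta$ is at most $\frac\kappa2(P^1+P^2)$, so

$$\mathbb E_{P_\vartheta}|u_i-\hat u_i|\le\kappa e_i. \tag{8}$$

**Step 2. Independence transfers invariance to a new pair.**

Let $\theta=(z^{(1)},a)$ and $\vartheta=(z^{(2)},a)$. Write $dP_\theta/dP_\vartheta=G(u)$, and extend $G$ to a $K$-Lipschitz map $[0,1]^k\to[0,\kappa]$.

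Take any function of $r_H'$ with values in $[0,1]$, subtract its mean under $Q_\vartheta$, and call the result $\varphi$. Then $|\varphi|\le1$, the oscillation of $\varphi$ is at most $1$, and that of $G(\hat u)\varphi$ is at most $\kappa$. Using (8),

$$\begin{aligned}|\mathbb E_{Q_\theta}\varphi|&\le\delta(\theta)+|\mathbb E_{P_\vartheta}[G(u)\varphi]|\\&\le\delta(\theta)+\kappa K\sum_ie_i+|\mathbb E_{P_\vartheta}[G(\hat u)\varphi]|\\&\le\delta(\theta)+\kappa K\sum_ie_i+\kappa\,\delta(\vartheta)+|\mathbb E_{Q_\vartheta}[G(\hat u)\varphi]|.\end{aligned}$$

The last term vanishes because $r_H'$ and $r_L'$ are independent under $Q_\vartheta$. The supremum of the left side over $\varphi$ is $\eta(\omega,a)$, which proves the bound.

**Step 3. Finite constants from $2d_L+1$ pairs.**

Consider the points $(x,y)\in M_L^2$, $x\ne y$, that the first $j$ features fail to separate. We claim that, for almost every choice, they lie in countably many connected analytic submanifolds of dimension at most $2d_L-j$. This holds for $j=0$.

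For the inductive step, pick one point on each submanifold. By separation and analyticity, almost every new $(\omega,a)$ separates all the chosen points. The zero set of $\Lambda_{\omega,a}(x)-\Lambda_{\omega,a}(y)$ on each submanifold is then a proper analytic subset. It lies in countably many analytic submanifolds of smaller dimension, which proves the claim.

The same induction applies to the $2d_L$-dimensional manifold of nonzero tangent vectors. After $2d_L+1$ steps, $u$ is an embedding of the compact manifold $M_L$, so its inverse is Lipschitz. By compactness of $M$ and $\mathcal A$, all likelihood ratios are uniformly bounded and uniformly Lipschitz. Hence $\kappa$ and $K$ are finite. ∎
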